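# Gradient Alignment Can Cause Forgetting: Sharp Limits of Stability in Convex Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng et al. recently bounded the forgetting of continual SGD by two generalization gaps and an empirical term governed by gradient alignment. For convex losses the gaps are $\mathcal O(1/n)$, however many tasks follow. This suggests that enforcing alignment, as Gradient Episodic Memory (GEM) does, should remove forgetting. We show that this improvement is false, and we quantify the failure under constant, intra-task decaying, and continuously decaying learning rates. When gradients are projected onto fixed cones, sample perturbations grow at exponential rate $\beta/8$ in the worst case, where $\beta$ is the smoothness constant. The constant $1/8$ is sharp for the generalization gaps themselves, and it gives a threshold beyond which GEM forgets a task without changing any of that task's training losses. When the constraints depend on the stored examples, two tasks and three updates per task suffice. For every $n$, GEM with the entire training set in memory can then suffer population forgetting that does not decrease with $n$, on an instance where plain SGD forgets arbitrarily little. With $d$ parameters and $m$ stored examples, the worst-case forgetting of a solved task is $\widetilde\Theta(\min\{1,d/m\})$ for small steps and a fixed training budget.

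## I. Introduction

In continual learning (CL), one model is trained on tasks that arrive in sequence. The main difficulty is *catastrophic forgetting* [2]: training on a new task can raise the risk on earlier ones.

Zheng et al. [1] split expected population forgetting into an intra-task generalization gap (IGG), a cross-task generalization gap (CGG), and empirical forgetting (EF). For SGD on smooth convex losses, they bound both gaps by $2L^2\sigma_i/n$, where $\sigma_i$ is the sum of the learning rates on the old task $i$. Later tasks do not enter this bound. They bound EF by a second-order term minus the cumulative alignment between old and new gradients, and they relate the alignment term to GEM [3] and A-GEM [4].

These results point to a natural improvement. With a full memory, GEM makes the alignment nonnegative at every update. If the convex generalization bounds survived the projection, forgetting would vanish with small steps and large samples, for every task sequence and in every dimension.

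In this work, we prove that they do not survive. Projection can move forgetting from the EF term into the generalization gaps, where the training set cannot detect it. It can also create forgetting that SGD would not have incurred.

Table I summarizes two regimes. With fixed constraints, convex losses behave like the non-convex losses of [1], with $\beta/8$ in place of $\beta$. With memory-dependent constraints, no dimension-free bound decreases with $n$.

**Table I.** Convex losses under constant (C), intra-task decaying (ID), and continuously decaying (CD) learning rates with factor $c$. There are $T$ tasks, with $n$ examples and $N$ updates each. The function $\phi(s)\asymp\min\{\beta s^2,Ls\}$ is defined in Section III. The CD upper bounds assume $i>1$. The last column assumes $d\ge64m$ and holds for every memory size $m\le n$.

| LR | SGD: stability bound [1] | Fixed cones: extra factor (Theorem 1) | GEM: forgetting of task $i$ (Theorem 3) |
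|---|---|---|---|
| C | $\frac{2cL^2N}{n}$ | $\exp\frac{c\beta N(T-i+1)}{8-2c\beta}$ | $\Omega(\phi(cLN(T-i)))$ |
| ID | $\frac{2cL^2\ln(eN)}{n}$ | $(e^3N)^{c\beta(T-i+1)/8}$ | $\Omega(\phi(cL(T-i)\ln N))$ |
| CD | $\frac{2cL^2}{n}\ln\frac{i}{i-1}$ | $2\left(\frac{T}{i-1}\right)^{c\beta/8}$ | $\Omega(\phi(cL\ln\frac Ti))$ |

Our contributions are the following.

- We determine the worst-case growth rate $\beta/8$ for projection onto fixed cones. A matching construction locates the amount of later training at which the generalization gaps stop vanishing.
- We construct smooth convex tasks on which GEM forgets as much as its step sizes permit, up to a constant factor, once the later learning rates sum to at least $1/\beta$. The stored examples keep arbitrarily small loss throughout. We also determine the dependence on dimension and memory size up to a logarithm.
- We make all old tasks fail simultaneously. This gives lower bounds on the averaged forgetting measure of [1] under all three schedules.

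## II. Related Work

**Gradient alignment in CL.** GEM [3] treats stored examples as constraints, partly out of concern that training on them directly would overfit. A-GEM [4] keeps one averaged constraint. Overfitting to the memory has been studied empirically [6], [7]. Peng et al. [8] give generalization upper bounds for constrained learning and rehearsal. In multi-objective learning, Chen et al. [11] relate conflict avoidance to stability, and Zhou et al. [12] show that manipulating stochastic gradients can prevent convergence. We know of no earlier lower bound on the population forgetting of GEM with a full memory.

**Stability and generalization lower bounds.** The analysis of [1] extends that of Hardt et al. [5], whose convex bound is tight [10]. Taheri et al. [9] use stability to bound delayed generalization in two-layer networks. Empirical minimizers can overfit convex problems [15], even with smooth losses in linear dimension [16]. Gradient descent can also overfit non-smooth convex problems [17], [18].

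Two works are closest to ours. Boudou et al. [13] show that an aggregated gradient update is non-expansive for all smooth convex losses only if the aggregation is positively affine, and they draw consequences for stability. Burla and Livni [19] obtain constant excess risk for gradient descent on a non-smooth convex loss once the learning rates sum to order $n^{3/2}$. Our results go further in three respects. (1) For cone projection, we find the exact rate of expansion. (2) We show that this rate is attained by population forgetting while the training losses stay fixed. (3) Our losses are smooth, and GEM overfits them with a total learning rate independent of $n$, a regime in which gradient descent provably generalizes.

We borrow several ideas. Losses indexed by a code come from Feldman [16]. Writing the sample into the parameters and decoding it later follows [17], [18]. Decoding an empirical mean through a maximum of affine functions is the link function of [19]. The linear prototype of the constant $1/8$ is the classical inequality $PQ+QP\succeq-\frac14I$ for orthogonal projections (see [14]). The new ingredients are the two mechanisms by which projection amplifies the decoded signal.

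## III. Preliminary

### A. Continual Learning Setting

We use the setting of [1]. Task $\tau\in[T]$ has a distribution $\mathcal D_\tau$ and a training set $S_\tau\sim\mathcal D_\tau^n$, and the training sets are independent. The memory $\mathcal M_\tau$ consists of the first $m\le n$ examples of $S_\tau$. We write $R_{\mathcal D_\tau}$, $R_{S_\tau}$ and $R_{\mathcal M_\tau}$ for the corresponding averages of a loss $f(w;z)$, where $w\in\mathbb R^d$.

Training starts at a deterministic point $w_0$. Task $\tau$ runs from $w_{\tau,0}=w_{\tau-1}$ to $w_\tau=w_{\tau,N}$ by

$$
w_{\tau,t+1}=w_{\tau,t}+\eta_{\tau,t}\,\Pi_{\mathcal P_{\tau,t}}\big(-\nabla f(w_{\tau,t};z)\big),\qquad t=0,\dots,N-1.
$$

Here $z$ is drawn uniformly from $S_\tau$, independently at each update, and $\Pi_{\mathcal P}$ is the Euclidean projection onto a closed convex cone $\mathcal P$. We consider four choices.

- **SGD** takes $\mathcal P_{\tau,t}=\mathbb R^d$.
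- **Fixed-cone SGD** takes any cones chosen in advance. Examples include prescribed masks and subspaces.
- **GEM** takes $\mathcal P_{\tau,t}=\{V:\langle V,\nabla R_{\mathcal M_i}(w_{\tau,t})\rangle\le0\text{ for all }i<\tau\}$.
- **A-GEM** keeps only the sum of the GEM constraints. Its reference gradient is computed on the whole memory.

The three schedules are $\eta_{\tau,t}=c$ (C), $\eta_{\tau,t}=\frac c{t+1}$ (ID), and $\eta_{\tau,t}=\frac{c}{(\tau-1)N+t+1}$ (CD). We put $\sigma_\tau=\sum_t\eta_{\tau,t}$ and $\sigma_{a:b}=\sum_{\tau=a}^b\sigma_\tau$.

**Definition 1 (Forgetting).** For $i<T$, the population and empirical forgetting of task $i$ are

$$
F_{T,i}=\mathbb E[R_{\mathcal D_i}(w_T)-R_{\mathcal D_i}(w_i)],\qquad
\tilde\epsilon_{T,i}=\mathbb E[R_{S_i}(w_T)-R_{S_i}(w_i)].
$$

The forgetting in expectation is $F_T=\frac1{T-1}\sum_{i<T}F_{T,i}$. We call $H_{T,i}=F_{T,i}-\tilde\epsilon_{T,i}$ the *hidden forgetting* of task $i$.

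### B. Algorithmic Stability

**Definition 2 (Uniform stability [1]).** For $i\le T$, let $\epsilon_{T,i}$ be the supremum of $\mathbb E[f(w_T;z)-f(w_T';z)]$ over all $z$ and all pairs of datasets that differ in one example of task $i$. Here $w_T,w_T'$ are the two outputs, and the expectation is over the sampled indices.

The following assumption holds throughout.

**Assumption 1.** Every $f(\cdot;z)$ is convex, $L$-Lipschitz and $\beta$-smooth on $\mathbb R^d$. The learning rates are deterministic and lie in $(0,2/\beta]$.

An *instance* consists of such a loss, the task distributions, and $w_0$. Our lower bounds use the Huber function

$$
\phi(s)=\begin{cases}\beta s^2/2,&0\le s\le L/\beta,\\ Ls-L^2/(2\beta),&s>L/\beta.\end{cases}
$$

## IV. Theoretical Analysis

In the decomposition of [1], hidden forgetting is the sum of the two generalization gaps:

$$
H_{T,i}=\underbrace{\mathbb E[R_{\mathcal D_i}(w_T)-R_{S_i}(w_T)]}_{\text{CGG}}+\underbrace{\mathbb E[R_{S_i}(w_i)-R_{\mathcal D_i}(w_i)]}_{\text{IGG}}.
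$$

By [1, Theorems 1 and 4], every algorithm satisfies

$$
|H_{T,i}|\le\epsilon_{T,i}+\epsilon_{i,i}.\tag{1}
$$

For SGD, each term on the right is at most $2L^2\sigma_i/n$ [1, Theorems 2 and 5]. For GEM, smoothness and the constraints give, on every run,

$$
R_{\mathcal M_i}(w_T)-R_{\mathcal M_i}(w_i)\le\frac{\beta L^2}2\sum_{\tau>i}\sum_t\eta_{\tau,t}^2.\tag{2}
$$

Thus, with a full memory and small steps, only $H_{T,i}$ remains to be controlled. We study it under fixed constraints in Section IV-A and under memory-dependent constraints in Section IV-B. Section IV-C treats $F_T$.

### A. Generalization Gaps under Fixed Constraints

Define

$$
\Gamma^+_{a:b}=\sum_{\tau=a}^b\sum_t\frac{\beta\eta_{\tau,t}}{8-2\beta\eta_{\tau,t}},\qquad
\Gamma^-_{a:b}=\sum_{\tau=a}^b\sum_t\frac{\beta\eta_{\tau,t}}{8+2\beta\eta_{\tau,t}}.
$$

Both quantities are asymptotic to $\beta\sigma_{a:b}/8$ for small steps. We begin with an upper bound. The proofs for this subsection are in Appendix B.

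**Theorem 1.** For fixed-cone SGD and every $i\le T$,

$$
\epsilon_{T,i}\le\frac{2L^2\sigma_i}{n}\exp\big(\Gamma^+_{i:T}\big).
$$

**Remark 1.** The inequality $\frac{\gamma}{8-2\gamma}\le\frac\gamma8+\frac{\gamma^2}{16}$ on $[0,2]$ gives the ID and CD factors in Table I. For comparison, the amplification factors of [1] for *non-convex* SGD are $(eN)^{c\beta(T-i)}$ and $(T/i)^{c\beta}$.

The next theorem shows that the exponent cannot be lowered, even when the cone is generated by GEM itself.

**Theorem 2.** Let $n\ge128$, $N\ge2n\ln n$ and $i>48n$. Let $i'$ be the first index with $\beta\sigma_{i+1:i'}\ge1$, and let $\delta=\min\{\frac1n,\frac\beta2\min_t\eta_{i,t}\}$. Suppose that $i'<T$ and

$$
\Big(1-\frac8{\sqrt n}\Big)\Gamma^-_{i'+1:T}\ge\ln\frac{32}\delta.\tag{3}
$$

Then there are an instance in dimension $50n+1$ and a cone $\mathcal P$ such that:

(a) fixed-cone SGD with $\mathcal P_{\tau,t}=\mathcal P$ has $H_{T,i}\ge2^{-11}L^2/\beta$;

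(b) for every $m\le n$, with probability at least $2/3$, GEM produces the same iterates as the method in (a), no training loss of task $i$ changes after task $i$ ends, and

$$
R_{\mathcal D_i}(w_T)-R_{\mathcal D_i}(w_i)\ge2^{-10}L^2/\beta;
$$

(c) SGD has $F_{T,i}\le0$.

Together, the two theorems locate a threshold for each schedule.

**Corollary 1.** Fix $L$, $\beta$ and $\gamma\in(0,8)$. Let $n\to\infty$ with $2n\ln n\le N\le n^{1+o(1)}$ and $i>48n$. Let $H^\star$ be the supremum of $H_{T,i}$ over all instances and fixed cones. Then:

| Schedule | $H^\star\to0$ if | $H^\star\ge2^{-11}L^2/\beta$ for large $n$ if |
|---|---|---|
| C, with $cN$ fixed | $c\beta N(T-i)\le(8-\gamma)\ln n$ | $c\beta N(T-i)\ge(8+\gamma)\ln n$ |
| ID, with $c$ and $T-i$ fixed | $c\beta(T-i+1)<8$ | $c\beta(T-i-1)>8$ |
| CD, with $c$ fixed | $c\beta\ln\frac Ti\le(8-\gamma)\ln(in)$ | $c\beta\ln\frac Ti\ge(8+\gamma)\ln(in)$ |

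**Remark 2.** Theorem 2 does not rely on ill-conditioning. The constraints that alter an update have constant gradients of norm $L$, and their Gram matrix has condition number $3$. The effect also survives adding $\rho^2I$ to the Gram matrix in GEM's dual problem. For $\rho<L/\sqrt2$, the forgetting in (b) persists, provided that each learning rate in $\Gamma^-$ is multiplied by $\frac{L^2-2\rho^2}{L^2+\rho^2}$.

### B. Generalization Gaps under Memory-Dependent Constraints

A GEM constraint depends only on the direction of the memory gradient. Near a minimizer of the memory loss, replacing one stored example can change that direction by a constant angle. This removes the need for many tasks or long training. The proofs for this subsection are in Appendix C.

**Theorem 3.** Let $N\ge3$, $1\le m\le n$ and $\varepsilon>0$. Let $I\subseteq[T-1]$ be nonempty, let $d\ge16|I|$, and put

$$
k=\max I,\qquad\sigma'=\sigma_{k+1:T}-\eta_{k+1,0}-\eta_{k+1,1}.
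$$

There is an instance in $\mathbb R^d$ such that, for every $i\in I$:

(a) under GEM,

$$
F_{T,i}\ge\frac14\min\Big\{1,\frac{d}{64m|I|}\Big\}\,\phi\Big(\frac{L\sigma'}{22}\Big)-\varepsilon;
$$

(b) under GEM, every example of task $i$ has loss in $[0,\varepsilon]$ at $w_i$, and every example in $\mathcal M_i$ has loss in $[0,\varepsilon]$ at all iterates;

(c) under SGD, $|F_{T,i}|\le\varepsilon$.

If $k=T-1$, then (a) and (b) also hold for A-GEM.

**Remark 3.** For $m=n$, part (b) bounds both EF and the IGG by $\varepsilon$ in absolute value, so the forgetting is carried by the CGG. All three schedules satisfy $\sigma'\ge\sigma_{k+1:T}/6$, and $I=\{i\}$ gives the last column of Table I. Any method whose updates have length at most $L\eta_{\tau,t}$ has $F_{T,i}\le L^2\sigma_{i+1:T}$. GEM attains this trivial bound up to an absolute constant when $d\ge64m$ and $\beta\sigma_{i+1:T}\ge1$.

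**Remark 4.** Suppose instead that memory gradients are mixed into the update with fixed convex weights, as in replay. Each update is then a gradient step on a convex $\beta$-smooth function, and the argument of [1], [5] gives $\epsilon_{T,i}\le2L^2\sigma_{i:T}/m$. Using the memory as a constraint can therefore overfit far more than training on it.

A standard covering argument shows that the dependence on $d/m$ is the correct one.

**Theorem 4.** Suppose that the losses of task $i$ take values in $[0,B]$ on the ball of radius $L\sigma_{1:T}$ around $w_0$. Then GEM satisfies

$$
F_{T,i}\le2\,\mathbb E R_{\mathcal M_i}(w_i)+\beta L^2\sum_{\tau>i}\sum_t\eta_{\tau,t}^2+\frac Bm\Big[2d\ln\Big(1+\frac{2mL^2\sigma_{1:T}}B\Big)+3\Big].
$$

**Remark 5.** Take $T=2$, $d\ge16$, $N\ge\max\{m,3\}$, the constant rate $c=1/(\beta N)$, and $B=L^2/\beta$. Consider the instances in Theorem 4 whose first task is solved, meaning that $\mathbb ER_{\mathcal M_1}(w_1)\le B/m$. For small $\varepsilon$, the instance of Theorem 3 is one of them. The worst-case forgetting of GEM over this class is therefore

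$$
\widetilde\Theta\Big(\frac{L^2}\beta\min\Big\{1,\frac dm\Big\}\Big),
$$

where the upper and lower bounds differ by a factor $\mathcal O(\ln(em))$.

### C. Forgetting in Expectation

Applying Theorem 3 to many tasks at once gives lower bounds on $F_T$. The proof is in Appendix D.

**Theorem 5.** Let $m=n$, $N\ge3$, $d\ge64nT$ and $\varepsilon>0$, and use any of the three schedules.

(a) There is an instance on which SGD has $|F_T|\le\varepsilon$, while GEM and A-GEM have $|\tilde\epsilon_{T,i}|\le\varepsilon$ for all $i<T$ and

$$
F_T\ge\frac14\phi\Big(\frac{L\sigma_T}{132}\Big)-\varepsilon.
$$

(b) For $k=\lfloor T/2\rfloor$, there is an instance on which GEM has

$$
F_T-\frac1{T-1}\sum_{i<T}\tilde\epsilon_{T,i}\ge\frac18\phi\Big(\frac{L\sigma_{k+1:T}}{132}\Big)-2\varepsilon.
$$

Under C, ID and CD, the sum $\sigma_{k+1:T}$ has order $cNT$, $cT\ln N$ and $c$, respectively. The theorem has three consequences.

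1. The generalization terms in [1, Theorem 8], which are all $\mathcal O(1/n)$ for SGD, have no dimension-free counterpart for GEM that vanishes as $n\to\infty$.
2. Continuous decay does not repair this. Under CD, the bound in (b) stays away from zero as $n$, $N$ and $T$ grow.
3. Part (b) is optimal up to an absolute constant when $\beta\sigma_{k+1:T}\ge1$. Indeed, $|H_{T,i}|\le2L^2\sigma_{i+1:T}$, and the average of $\sigma_{i+1:T}$ over $i<T$ is $\mathcal O(\sigma_{k+1:T})$.

## V. Conclusion

The convex forgetting bound of [1] cannot be improved by projecting away its alignment term, because the projection invalidates its stability terms. Fixed constraints amplify sample perturbations at the sharp rate $\beta/8$. Memory-dependent constraints can force the memory to grow linearly with the number of parameters.

**Limitation.** Our instances are worst-case constructions, and we make no claim about how often the effect occurs on benchmarks. Theorem 3 uses exact projection and very small memory gradients. It does not cover damped projection or mini-batch reference gradients. Theorem 2 tolerates damping but needs $\Omega(n)$ earlier tasks. Under ID, Corollary 1 locates the threshold only to within two tasks.

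## Appendix A. Preliminaries for the Constructions

In the proofs of Theorems 2 and 3 we take $L=\beta=1$, so all learning rates are at most $2$. For general $L$ and $\beta$, construct $\bar f$ for the rates $\beta\eta_{\tau,t}$ and set $f(w;z)=\frac{L^2}\beta\bar f(\beta w/L;z)$. Projection onto a cone commutes with this rescaling. Each example carries its task index, so the loss can be specified task by task.

We call $V=-\nabla f(w;z)$ the *velocity* and write $\widetilde V$ for its projection. We use three standard facts about closed convex cones.

- **(P1)** $\|\Pi_{\mathcal P}V\|\le\|V\|$, and $2\Pi_{\mathcal P}-\mathrm{Id}$ is non-expansive.
- **(P2)** If $\mathcal P'\subseteq\mathcal P$ and $\Pi_{\mathcal P}V\in\mathcal P'$, then $\Pi_{\mathcal P'}V=\Pi_{\mathcal P}V$.
- **(P3)** Let $\mathcal P$ be given by finitely many constraints $\langle\cdot,r_i\rangle\le0$. A point $\widetilde V\in\mathcal P$ equals $\Pi_{\mathcal P}V$ if and only if $\widetilde V=V-\sum_i\lambda_ir_i$ with $\lambda_i\ge0$ and $\lambda_i\langle\widetilde V,r_i\rangle=0$.

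**Lemma 1 (Moreau envelope; see [20]).** Let $h_0$ be convex and $G$-Lipschitz, and let

$$
h(w)=\min_{w'}\Big\{h_0(w')+\frac{\|w-w'\|^2}{2\mu}\Big\}.
$$

Then $h$ is convex, $G$-Lipschitz and $1/\mu$-smooth. Moreover, $\nabla h(w)=g$ if and only if $g\in\partial h_0(w-\mu g)$.

We use two special cases. First, let $h_0$ be a finite maximum of $G$-Lipschitz affine functions. Then $\nabla h(w)=\nabla\ell$ whenever the piece $\ell$ is maximal at $w-\mu\nabla\ell$. This holds if $\ell$ exceeds every other piece at $w$ by at least $2\mu G^2$. Second, for a closed convex set $K$, the function $\phi(\operatorname{dist}(\cdot,K))$ is the envelope of $\operatorname{dist}(\cdot,K)$ with $\mu=1$. It is therefore convex, $1$-Lipschitz and $1$-smooth, and its value and gradient vanish on $K$.

The next lemma is a conic version of Feldman's coding construction [16].

**Lemma 2.** Let $U$ be a nonempty finite set. In $\mathbb R^{12|U|}$ there are unit vectors $(v_A)_{A\subseteq U}$ with nonnegative entries, and closed convex cones $(K_j)_{j\in U}$, such that

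$$
v_A\in K_j\ \text{ if }j\in A,\qquad\operatorname{dist}(v_A,K_j)\ge\tfrac14\ \text{ if }j\notin A.
$$

*Proof.* Put $q=6|U|$. By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}\le2^{-|U|}$ of $\{0,1\}^q$. Greedy selection therefore gives words $(b_A)_{A\subseteq U}$ at pairwise distance at least $q/4$.

Set $v_A=(b_A,\mathbf 1-b_A)/\sqrt q$, so that $\langle v_A,v_B\rangle\le3/4$ for $A\ne B$. Let $K_j$ be the cone generated by $\{v_B:j\in B\}$. The vector $g=v_A-\frac3{4\sqrt q}\mathbf 1$ has squared norm $5/8$. It satisfies $\langle g,v_A\rangle=1/4$ and $\langle g,v_B\rangle\le0$ for $B\ne A$. If $j\notin A$, then $\langle g,\cdot\rangle\le0$ on $K_j$, which gives the distance bound. ∎

## Appendix B. Generalization Gaps under Fixed Constraints

### A. Proof of Theorem 1

**Lemma 3.** Let $f$ be convex and $\beta$-smooth, let $\mathcal P$ be a closed convex cone, and let $\gamma=\beta\eta\in(0,2]$. The map $w\mapsto w+\eta\Pi_{\mathcal P}(-\nabla f(w))$ is $(1-\gamma/4)^{-1/2}$-Lipschitz.

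*Proof.* Put $e=w-w'$ and $g=\nabla f(w)-\nabla f(w')$. By (P1), the difference of the two projected velocities lies within $\|g\|/2$ of $-g/2$. The two images are therefore at distance at most $a+b$, where $a=\|e-\eta g/2\|$ and $b=\eta\|g\|/2$.

Co-coercivity, $\langle e,g\rangle\ge\|g\|^2/\beta$, gives $a^2+(4/\gamma-1)b^2\le\|e\|^2$. By the Cauchy–Schwarz inequality,

$$
(a+b)^2\le\Big(1+\frac1{4/\gamma-1}\Big)\|e\|^2=\frac{\|e\|^2}{1-\gamma/4}.\qquad∎
$$

Couple two runs on neighboring datasets by using the same indices. They agree before task $i$. An update on a common example multiplies their distance by at most

$$
(1-\gamma/4)^{-1/2}\le\exp\frac{\gamma}{8-2\gamma}.
$$

Each update of task $i$ uses the replaced example with probability $1/n$. In that case it adds at most $2L\eta_{i,t}$ to the distance, by (P1). Unrolling gives

$$
\mathbb E\|w_T-w_T'\|\le\frac{2L\sigma_i}n\exp(\Gamma^+_{i:T}).
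$$

Multiplying by $L$ proves the theorem. ∎

### B. Proof of Theorem 2

Task $i$ records which examples were drawn. The next tasks copy this record into a very short code vector. The remaining tasks try to shrink that vector, but the projection makes it grow.

**The cone.** Write $w=(u,x,y,y')\in\mathbb R\times\mathbb R^{2n}\times\mathbb R^{24n}\times\mathbb R^{24n}$, and apply Lemma 2 with $U=[2n]$. In the plane, let

$$
r_\pm=\Big(-\frac{\sqrt3}2,\pm\frac12\Big),\qquad g_\pm=\Big(\frac12,\pm\frac{\sqrt3}2\Big),\qquad P=\{V:\langle V,r_+\rangle\le0,\ \langle V,r_-\rangle\le0\}.
$$

We have $-g_\pm-\frac{\sqrt3}2r_\mp=\frac12g_\mp$. This vector lies in $P$ and is orthogonal to $r_\mp$. Hence, by (P3),

$$
\Pi_P(-g_\pm)=\tfrac12g_\mp.\tag{4}
$$

Let $\mathcal P$ consist of the vectors whose component in each plane $(y_l,y_l')$ lies in $P$.

**The tasks.** Put $\sigma=\sigma_{i+1:i'}\ge1$ and $\kappa=\frac{\delta}{4(\sigma+1)}$. For $B\subseteq[2n]$, let

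$$
\ell_B(w)=\kappa\Big[\sum_{j\notin B}\Big(\frac\delta2-x_j\Big)-\langle v_B,y\rangle\Big].
$$

Let $h$ be the Moreau envelope of $\max_B\ell_B$ with $\mu=1$. Its Lipschitz constant is at most $\kappa\sqrt{2n+1}\le1/2$. Put $y_\pm=\frac12y\pm\frac{\sqrt3}2y'$.

- Tasks $1,\dots,48n$ have one example each. Their losses are $\langle r_\pm,(y_l,y_l')\rangle$, one for each sign and each $l\in[24n]$. Any other task before $i$ has zero loss.
- Task $i$ has examples $j$, uniform on $[2n]$, with loss $\frac12[\phi(\operatorname{dist}(y,K_j))-x_j]$.
- Tasks $i+1,\dots,i'$ have one example, with loss $-u/2+h(w)$.
- Tasks $i'+1,\dots,T$ have two equally likely examples $\pm$, with losses $-u/2+\frac14\phi(2\|y_\pm\|)$.

All these losses are convex, $1$-Lipschitz and $1$-smooth. We first analyze fixed-cone SGD.

**Step 1: recording.** Before task $i$, the velocities are deterministic, independent of $w$, and contained in $\mathcal P$. Choose $w_0$ so that $w_{i-1}=0$.

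During task $i$ we have $y=0$, and drawing $j$ adds $\eta_{i,t}/2$ to $x_j$. Let $A$ be the set of values drawn, so $|A|\le n$. At $w_i$ we have $x_j\ge\delta$ for $j\in A$, and every other coordinate is zero.

**Step 2: copying.** Consider the ray $w(s)=w_i+s(e_u/2-\nabla\ell_A)$, whose direction lies in $\mathcal P$. Along it, $y=\kappa sv_A$ and $x_j=\kappa s$ for $j\notin A$. For $s\le\sigma+1$ we have $\kappa s\le\delta/4$. For $B\ne A$, it follows that

$$
\frac{\ell_A(w(s))-\ell_B(w(s))}\kappa=\sum_{j\in B\setminus A}\Big(\frac\delta2-\kappa s\Big)+\sum_{j\in A\setminus B}\Big(x_j-\frac\delta2\Big)-\kappa s\big(1-\langle v_A,v_B\rangle\big)\ge0.
$$

Indeed, the sums contain at least one term, each term is at least $\delta/4$, and $\langle v_A,v_B\rangle\ge0$.

The points $w(s)-\nabla\ell_A$ and $w(s+1)$ differ only in $u$. Lemma 1 therefore gives $\nabla h(w(s))=\nabla\ell_A$ for $0\le s\le\sigma$, and the iterates follow the ray. After task $i'$,

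$$
y=Z_0v_A,\qquad y'=0,\qquad x_j=Z_0\ \ (j\notin A),\qquad\text{where }Z_0=\kappa\sigma\in[\delta/8,\delta/4].
$$

**Step 3: amplification.** We claim that from now on $y_\pm=\alpha_\pm v_A$ with $\alpha_\pm\ge0$. Initially $\alpha_\pm=Z_0/2$.

Suppose that example $+$ is drawn with rate $\eta$, and put $\bar\alpha=\min\{\alpha_+,1/2\}$. The velocity in plane $l$ is $-\bar\alpha(v_A)_l\,g_+$. By (4), its projection is $\frac12\bar\alpha(v_A)_l\,g_-$. Since $\langle g_+,g_-\rangle=-1/2$, the update is

$$
\alpha_+\leftarrow\alpha_+-\eta\bar\alpha/4,\qquad\alpha_-\leftarrow\alpha_-+\eta\bar\alpha/2.
$$

Example $-$ is symmetric, and the claim follows. Put $Z=\alpha_++\alpha_-$. Then $y=Zv_A$, and $Z$ never decreases. While $Z<1/2$, drawing example $\pm$ changes $Z$ to $Z'=Z+\eta\alpha_\pm/4$, so

$$
\frac Z{Z'}\le1-\frac{\eta}{4+\eta}\cdot\frac{\alpha_\pm}Z.
$$

Condition on the datasets, and let $\pi_\tau$ be the smaller of the two sign frequencies in $S_\tau$. Each update of task $\tau$ multiplies the expectation of $\mathbf 1\{Z<1/2\}/Z$ by at most $1-\frac{\pi_\tau\eta}{4+\eta}$. Writing $Z_T$ for the final value of $Z$, we obtain

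$$
\Pr(Z_T<\tfrac12\mid S_{1:T})\le\frac1{2Z_0}\exp\Big(-\sum_{\tau>i'}2\pi_\tau\Gamma^-_{\tau:\tau}\Big).\tag{5}
$$

We have $\mathbb E(1-2\pi_\tau)\le n^{-1/2}$. By Markov's inequality, with probability at least $7/8$ the sum in (5) is at least $(1-8/\sqrt n)\Gamma^-_{i'+1:T}$. On that event, (3) bounds the right side of (5) by $1/8$. Therefore $\Pr(Z_T\ge1/2)\ge3/4$.

**Step 4: part (a).** For $j\in A$, the coordinate $x_j$ is constant after task $i$, and $y$ stays in $K_j$. The loss of $j$ therefore never changes. For $j\notin A$, Lemma 2 shows that the loss increases by at least $\frac12\phi(Z_T/4)-Z_0/2$. Here $Z_0/2\le2^{-10}$, and such values $j$ have total mass at least $1/2$.

Let $X=R_{\mathcal D_i}(w_T)-R_{\mathcal D_i}(w_i)$. Then $X\ge-2^{-10}$ always. When $Z_T\ge1/2$,

$$
X\ge\tfrac12(2^{-8}-2^{-10})=3\cdot2^{-11}.
$$

Let $\chi$ be the fraction of the indices of $S_i$ that are drawn at least once. Then $\Pr(\chi<1)\le ne^{-N/n}\le1/n$. Given the indices and all other examples, the undrawn examples of $S_i$ are fresh samples from $\mathcal D_i$, and they do not affect the trajectory. Hence $\tilde\epsilon_{T,i}=\mathbb E[(1-\chi)X]$, and

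$$
H_{T,i}=\mathbb E[\chi X]\ge\Big(\frac34-\frac1{128}\Big)3\cdot2^{-11}-\frac14\cdot2^{-10}\ge2^{-11}.
$$

**Step 5: part (b).** Up to the end of task $i$, the GEM cone contains $\mathcal P$, and neither method alters a velocity. Afterwards the GEM cone is contained in $\mathcal P$. By (P2), it suffices to check that, when $\chi=1$, the fixed-cone velocity $\widetilde V$ satisfies the constraints of task $i$ and of the later tasks.

All examples of $\mathcal M_i$ lie in $A$. The memory gradient of task $i$ is therefore supported on the coordinates $x_j$ with $j\in A$, where $\widetilde V$ vanishes.

Every later task has memory gradient $-e_u/2+r$, where $r\perp e_u$ and $\|r\|\le1/2$. Likewise, $\widetilde V=e_u/2+V'$ with $V'\perp e_u$ and $\|V'\|\le1/2$. Their inner product is at most $0$.

Thus the two methods agree when $\chi=1$. The event $\{\chi=1,\ Z_T\ge1/2\}$ has probability at least $2/3$, and Step 4 gives (b).

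**Step 6: part (c).** SGD follows the same trajectory through task $i'$. Afterwards its update of $(y,y')$ is non-expansive and fixes the origin, so $\|y\|\le Z_0$. The population risk of task $i$ therefore increases by at most $Z_0^2/4-Z_0/4\le0$. ∎

**Proof of Remark 2.** The Gram matrix of $r_\pm$ has eigenvalues $3/2$ and $1/2$. Damped GEM chooses $\widetilde V$ to minimize

$$
\|\widetilde V-V\|^2+\rho^{-2}\sum_{j<\tau}[\langle\widetilde V,\nabla R_{\mathcal M_j}\rangle]_+^2.
$$

Keep only the penalties of the first $48n$ tasks, and put $\theta=1/(1+\rho^2)>2/3$. Velocities in $\mathcal P$ are unchanged, and the right side of (4) becomes $-g_\pm-\theta\frac{\sqrt3}2r_\mp$, which has norm at most $1$.

In Step 3, example $+$ now subtracts $(1-3\theta/4)\eta\bar\alpha\le\bar\alpha$ from $\alpha_+$ and adds $\eta\bar\alpha/2$ to $\alpha_-$. Thus $Z$ grows as before, with $\eta$ replaced by $(3\theta-2)\eta$. By the argument of Step 5, the omitted penalties vanish at this minimizer when $\chi=1$. It therefore also minimizes the full objective. ∎

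### C. Proof of Corollary 1

By (1) and Theorem 1, $0\le H^\star\le\frac{4L^2\sigma_i}n\exp(\Gamma^+_{i:T})$. The quantities $\ln(n/(\beta\sigma_i))$ and $\ln(32/\delta)$ both equal $(1+o(1))\ln n$ under C and ID. Under CD, both equal $(1+o(1))\ln(in)$.

Under C and CD, the learning rates from task $i$ onward tend to zero uniformly, and $\beta\sigma_{i:i'}=\mathcal O(1)$. Hence $\Gamma^+_{i:T}$ and $\Gamma^-_{i'+1:T}$ both equal $(1+o(1))\beta\sigma_{i+1:T}/8+\mathcal O(1)$. Here $\sigma_{i+1:T}$ is $cN(T-i)$ under C and $c\ln(T/i)+o(1)$ under CD.

Under ID, $i'=i+1$ for large $n$, and each task contributes $\frac{c\beta}8\ln N+\mathcal O(1)$ to $\Gamma^\pm$.

Substituting these estimates into the upper bound and into (3) gives the two columns. ∎

## Appendix C. Generalization Gaps under Memory-Dependent Constraints

### A. Proof of Theorem 3

The first update of task $k+1$ writes the memories into the parameters. After the second update, the memory gradients cancel in their sum, except for a tiny remainder that identifies the memories. Projection ignores the size of this remainder and moves the model at constant speed in a direction that harms only unstored examples.

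**Notation.** Put $p=|I|$, $D=\min\{2m,\lfloor d/(16p)\rfloor\}$ and $\bar\sigma=\sigma_{1:T}$. Write $\eta_0=\eta_{k+1,0}$ and $\eta_1=\eta_{k+1,1}$. Define

$$
\nu=\frac{\eta_0}{16},\qquad\theta=\frac{\eta_1\nu}{100},\qquad\kappa=\frac1{8m\sqrt{2p}},
$$

$$
s=\frac{\eta_0\theta}{2(p+1+\theta^2)},\qquad\Delta=\frac{s\kappa^2}{8m^2},\qquad\zeta=\frac\Delta{2\bar\sigma}.
$$

Then $\nu\le1/8$, $\theta\le\nu/50$, $\Delta\le s\le\theta/(p+1)$ and $\zeta\le\theta$.

Write $w=(u,a,x,y)$, where $u,a\in\mathbb R$, $x=(x_i)_{i\in I}$ with $x_i\in\mathbb R^{D+1}$, and $y\in\mathbb R^{12pD}$. This uses at most $16pD\le d$ coordinates, and the others are idle. We identify a vector in one block with its extension by zeros. Let $w_0=0$. By (P1), all iterates lie in the ball $\mathcal W$ of radius $\bar\sigma$ around $0$. Apply Lemma 2 with $U=I\times[D]$.

**The distributions.** Task $i\in I$ has examples $j\in\{0,1,\dots,D\}$. Each $j\ge1$ has probability $1/(2m)$, and $0$ takes the remaining mass. Define vectors in $\mathbb R^{D+1}$ by $\xi(0)=e_0$ and $\xi(j)=e_0+\kappa e_j$ for $j\ge1$.

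Let $\xi_i$ be the average of $\xi(j)$ over $\mathcal M_i$, placed in block $x_i$. Let $\xi=\sum_{i\in I}\xi_i$, and let $\Xi$ be the finite set of possible values of $\xi$. We have $1\le\|\xi_i\|^2\le1+\kappa^2$ and $\|\xi\|^2\le2p$. Distinct elements of $\Xi$ are at distance at least $\kappa/m$. The vector $\xi$ determines the set

$$
A(\xi)=\{(i,j)\in U:j\text{ occurs in }\mathcal M_i\}.
$$

**The losses.** Consider the affine functions

$$
\ell_*(w)=20\theta+\theta u-a,\qquad
\ell_{\xi'}(w)=\langle\xi',x\rangle-\frac s2\|\xi'\|^2+\zeta\big(u-\langle v_{A(\xi')},y\rangle\big)\quad(\xi'\in\Xi).
$$

They are $2\sqrt p$-Lipschitz. Let $h$ be the Moreau envelope of their maximum with $\mu=\Delta/(8p)$. We say that a piece *dominates* at $w$ if it exceeds every other piece there by at least $\Delta$. By Lemma 1, $\nabla h(w)$ is then the gradient of that piece. We also record that

$$
|\ell_{\xi'}(w)|\le5ps+\Delta\le6\theta\qquad\text{if }w\in\mathcal W\text{ and }\|x\|\le2s\sqrt{2p}.\tag{6}
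$$

Example $j$ of task $i\in I$ has loss

$$
f(w;(i,j))=\omega\big[h(w)-p\langle\xi(j),x_i\rangle+b\big]+\tfrac12\phi\big(\operatorname{dist}(y,K_{(i,j)})\big),\tag{7}
$$

with the last term omitted for $j=0$. Choose the constant $b$ so that every bracket is nonnegative on $\mathcal W$. Then choose $\omega>0$ so small that the first term of (7) is at most $\varepsilon$ on $\mathcal W$, is $\frac12$-smooth, and has Lipschitz constant at most $\min\{1/2,\Delta/\bar\sigma\}$. On $\mathcal W$, the loss (7) lies in $[0,\frac12\phi(\bar\sigma)+\varepsilon]$, as needed in Remark 5.

Tasks in $[k]\setminus I$ have zero loss. Each task after $k$ has one example, with loss

$$
-\frac u2+\psi(u-a),\qquad\text{where }\psi'(r)=\min\Big\{\nu,\ \frac12\Big[r-\frac{\eta_0}8\Big]_+\Big\}.
$$

Its velocity is $e_u/2$ when $u-a\le\eta_0/8$. When $u-a\ge\eta_0/4$, its velocity is

$$
V^\circ=(\tfrac12-\nu)e_u+\nu e_a.
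$$

All the losses are convex, $1$-Lipschitz and $1$-smooth.

**Step 1: tasks $1,\dots,k$.** We claim that $y=0$ and $\|w\|\le\Delta$ throughout these tasks, for GEM, A-GEM and SGD alike. At such a point $\ell_*\ge17\theta$, so $\ell_*$ dominates by (6). The gradient of each loss (7) then has no $y$-component and has norm at most $\Delta/\bar\sigma$. By (P1) and (P3), the projected velocity has the same two properties. The learning rates sum to at most $\bar\sigma$, so the claim follows by induction.

**Step 2: the first update of task $k+1$.** Here $u-a\le2\Delta\le\eta_0/8$, so the velocity is $e_u/2$. The memory gradient of task $i\in I$ is $\omega r_i$, where

$$
r_i=\theta e_u-e_a-p\xi_i.
$$

By (P3), $\widetilde V=e_u/2-\sum_i\lambda_ir_i$, where

$$
\lambda_i=\frac{\theta/2}{p^2\|\xi_i\|^2+(1+\theta^2)\sum_{l\in I}\|\xi_i\|^2/\|\xi_l\|^2}\ \ \text{for GEM},\qquad
\lambda_i=\frac{\theta/2}{p(1+\theta^2+\|\xi\|^2)}\ \ \text{for A-GEM}.
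$$

Indeed, these multipliers are positive and make the respective constraints tight. Both denominators are within a factor $1+\kappa^2$ of $p(p+1+\theta^2)$. Hence $|\eta_0p\lambda_i-s|\le\kappa^2s$.

The update adds $\eta_0p\lambda_i\xi_i$ to block $x_i$. After it,

$$
\|x-s\xi\|\le\Delta+\kappa^2s\sqrt{2p}\le\frac{s\kappa}{4m}.\tag{8}
$$

In particular, (6) applies. Since $\eta_0\sum_i\lambda_i\le2s\le\theta$, we also have $-\theta\le a\le2\theta$ and $|u-\eta_0/2|\le2\theta$. It follows that $u-a\ge\eta_0/4$ and $17\theta\le\ell_*\le23\theta$. The block $y$ is still zero.

**Step 3: the second update.** The piece $\ell_*$ still dominates, so the memory gradients are unchanged. The velocity is now $V^\circ$, and

$$
\langle V^\circ,r_i\rangle=\langle V^\circ,\nabla\ell_*\rangle=\theta(\tfrac12-\nu)-\nu\le-\nu/2.
$$

No projection takes place. The update leaves $x$ and $y$ unchanged, increases $u-a$, and lowers $\ell_*$ by at least $\eta_1\nu/2=50\theta$.

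**Step 4: all remaining updates.** Put $v=v_{A(\xi)}$. We maintain four properties, all of which hold after Step 3:

- $x$ satisfies (8);
- $u-a\ge\eta_0/4$;
- $\ell_*\le-27\theta$;
- $y$ is a nonnegative multiple of $v$.

For $\xi'\ne\xi$, (8) gives $\|x-s\xi'\|\ge3s\kappa/(4m)$. Therefore

$$
\ell_\xi-\ell_{\xi'}\ge\frac{\|x-s\xi'\|^2-\|x-s\xi\|^2}{2s}-2\zeta\bar\sigma\ge\frac{s\kappa^2}{4m^2}-\Delta=\Delta.
$$

By (6), also $\ell_\xi-\ell_*\ge21\theta$. Thus $\ell_\xi$ dominates. For every stored example $j\ge1$ of task $i$ we have $y\in K_{(i,j)}$, so the last term of (7) contributes no gradient. The memory gradient of task $i$ is therefore $\omega r_i'$, where

$$
r_i'=\xi-p\xi_i+\zeta(e_u-v),\qquad\sum_{i\in I}r_i'=p\zeta(e_u-v).
$$

Hence the GEM cone is contained in the half-space $\{V:\langle V,e_u-v\rangle\le0\}$. If $k=T-1$, this half-space is exactly the A-GEM cone. The projection of $V^\circ$ onto it is

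$$
\widetilde V=\Big(\frac14-\frac\nu2\Big)(e_u+v)+\nu e_a.\tag{9}
$$

This vector is orthogonal to every $r_i'$. Any completed task after $k$ has memory gradient $-V^\circ$, and $\langle\widetilde V,-V^\circ\rangle\le0$. Thus $\widetilde V$ lies in the GEM cone, and by (P2) it is also the GEM velocity.

Since $\frac14-\frac\nu2\ge\frac3{16}>\nu>\theta$, an update along (9) preserves all four properties. At the end of training, $y=Zv$ with $Z\ge3\sigma'/16$.

**Step 5: the risks.** The last term of (7) vanishes for all examples at $w_i$, and for stored examples at all iterates. This proves (b).

At $w_T$, Lemma 2 shows that every $j\in[D]$ absent from $\mathcal M_i$ has loss at least $\frac12\phi(3\sigma'/64)\ge\frac12\phi(\sigma'/22)$. The expected mass of these examples is

$$
\frac D{2m}\Big(1-\frac1{2m}\Big)^m\ge\frac D{4m}.
$$

All losses of task $i$ are nonnegative on $\mathcal W$, so

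$$
F_{T,i}\ge\frac D{8m}\,\phi\Big(\frac{\sigma'}{22}\Big)-\varepsilon.
$$

Since $D\ge\min\{2m,d/(32p)\}$, this proves (a).

Under SGD, $y=0$ after task $k$ by Step 1, and the later losses do not involve $y$. All losses of task $i$ therefore stay in $[0,\varepsilon]$, which proves (c). ∎

### B. Proof of Theorem 4

By (P1), all iterates lie in the stated ball. Take a $\frac B{Lm}$-net $\mathcal N$ of this ball with $|\mathcal N|\le(1+2mL^2\sigma_{1:T}/B)^d$. Put $Q(w)=\frac12R_{\mathcal D_i}(w)-R_{\mathcal M_i}(w)$.

Every random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le1-(1-e^{-1})\mathbb EX\le e^{-\mathbb EX/2}$. By independence of the stored examples, $\mathbb E\exp(mQ(w)/B)\le1$ for each $w\in\mathcal N$. Jensen's inequality then gives $\mathbb E\max_{\mathcal N}Q\le\frac Bm\ln|\mathcal N|$. Since $Q$ is $\frac32L$-Lipschitz,

$$
\mathbb ER_{\mathcal D_i}(w_T)\le2\,\mathbb ER_{\mathcal M_i}(w_T)+\frac Bm\big(2\ln|\mathcal N|+3\big).
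$$

The theorem follows from (2) and $R_{\mathcal D_i}(w_i)\ge0$. ∎

## Appendix D. Forgetting in Expectation

**Proof of Theorem 5.** Under each schedule, the third learning rate of a task is at least $2/11$ of the sum of its first three. Hence $\sigma'\ge\sigma_{k+1:T}/6$ in Theorem 3. Since $d\ge64nT$, the minimum in Theorem 3(a) equals $1$. Since $m=n$, Theorem 3(b) gives $|\tilde\epsilon_{T,i}|\le\varepsilon$ for every $i\in I$.

For (a), take $I=[T-1]$ and average the bounds of Theorem 3 over $i$.

For (b), take $I=[k]$. Each $i\le k$ then has

$$
H_{T,i}\ge\frac14\phi\Big(\frac{L\sigma_{k+1:T}}{132}\Big)-2\varepsilon.
$$

Each later task has a single example, so its hidden forgetting is zero. Averaging and using $\frac12\le\frac k{T-1}\le1$ completes the proof. ∎
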